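\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\usepackage{float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\rsym}{r_{\mathrm{sym}}}
\newcommand{\rstat}{r_{\mathrm{stat}}}
\newcommand{\rmem}{r_{\mathrm{mem}}}
\DeclareMathOperator{\re}{Re}

\title{\LARGE\bf A Sharp Model-Independent Communication Radius\\
for Learning to Control Identical Decoupled Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When identical linear agents are coupled by a Laplacian cost, the optimal input of each agent generally depends on the whole network.
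A learning scheme must decide how far the agents communicate before their dynamics are known, but the available locality guarantees depend on the stability margins of the model.
In this paper we remove that dependence.
For agents with $n$ states on graphs of maximum degree $\Delta$, we prove that $\Theta\big(\sqrt{\Delta}\,(n+\log(1/\eps))\big)$ hops are necessary and sufficient for a static gain that respects the symmetries of the graph to be within a factor $1+\eps$ of the centralized optimum, for every model and every initial state.
A distributed $Q$-learning algorithm attains this radius using only single-agent regressions.
We also show that controller memory removes exactly the term $n$, and that on rings, breaking the symmetry among the agents reduces it to $\min\{n,\eps^{-1/2}\}$.
\end{abstract}

%=================================
\section{INTRODUCTION}
\label{sec:intro}

Vehicle formations and robot teams are often made of many copies of one system, which evolve separately and interact only through a shared objective.
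The optimal controller for such a team is centralized.
A basic question of distributed control is how much of its performance survives when each member hears only from those nearby.

Networks of identical systems split along the eigenvectors of the graph Laplacian, and this fact underlies the stability tests and suboptimal designs of \cite{fax,borrelli,massioni}.
A second line of work shows that optimal controllers are approximately local.
It began with spatially invariant systems \cite{bamieh}.
On finite graphs, Shin \emph{et al.} \cite{shin} proved that truncating the Linear Quadratic Regulator (LQR) gain to $r$ hops costs an amount exponentially small in $r$; see also \cite{zhang}.
Zhou and Matias \cite{zhou} recently obtained joint bounds on range and memory.
The bounds in \cite{shin,zhou} allow coupled and heterogeneous dynamics, which we do not treat.
They assume, however, that graph neighborhoods grow subexponentially, and their rates deteriorate with the stabilizability and detectability margins, for instance under fast sampling.
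Yang \emph{et al.} \cite{yang} study controllers that are polynomials in a graph matrix, with guarantees conditional on a model-dependent residual.
None of these results tells a designer who lacks the model how many hops to provide.

The model-free problem was taken up by Alemzadeh and Mesbahi \cite{source}, building on Bradtke's $Q$-learning \cite{bradtke}.
Their algorithm is cheap, but its limit is the LQR gain of an isolated agent, which ignores the coupling.
They name the trade-off between local and global optimality as a direction for further study.
The later method of \cite{d3pi} learns a stabilizing cooperative gain that is in general suboptimal for the network.

Our contribution is to determine this trade-off.
For static gains that respect the symmetries of the graph, the radius that guarantees a factor $1+\eps$ is
\begin{equation}
\rsym=\Theta\Big(\sqrt{\Delta}\,\big(n+\log(1/\eps)\big)\Big),
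\label{eq:law}
\end{equation}
with absolute constants.
The size and growth of the graph play no role, and the model enters only through its state dimension $n$.
The upper bound (Theorem~\ref{thm:upper}) is attained by running several copies of single-agent $Q$-learning and interpolating their gains.
The lower bound (Theorem~\ref{thm:lower}) holds even when the model is known.
The term $n$ has a topological cause: the optimal return difference can wind about the origin on the order of $n$ times as the Laplacian eigenvalue varies, and a near-optimal symmetric gain must follow it.
Memory avoids this obstruction (Theorem~\ref{thm:memory}), and on rings so does asymmetry (Theorem~\ref{thm:ring}).

Deriving locality from analyticity and polynomial approximation is a classical idea \cite{demko,bamieh}.
The new ingredients are the winding argument and a bound on the LQR gain at \emph{complex} state weights that depends on $n$ alone (Lemma~\ref{lem:key}).

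We fix notation in \S\ref{sec:math} and state the problem in \S\ref{sec:setup}.
The algorithm, the theorems and their proofs are in \S\ref{sec:DQL}, which ends with an account of the computational cost.
\S\ref{sec:example} works through an example, and \S\ref{sec:conclusion} lists what remains open.

%=================================
\section{Mathematical Preliminaries}
\label{sec:math}

We write $|\cdot|$ for the Euclidean norm, $^*$ for conjugate transpose, $\otimes$ for the Kronecker product, $[x;u]$ for stacked vectors, and $\iu=\sqrt{-1}$.
A matrix is \emph{stable} if its eigenvalues lie in the open unit disc.
The letters $c,c',c''$ denote positive absolute constants.

The graph $\mathcal G$ is undirected, with $N$ nodes, Laplacian $\mathcal L$, and degrees at most $\Delta$, where $\Delta\ge2$. Put
\[
M=I+\mathcal L,\qquad \kappa=1+2\Delta,\qquad \alpha=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.
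\]
The spectrum of $M$ lies in $[1,\kappa]$.
Also $\sinh(\alpha/2)=(\kappa-1)^{-1/2}$ and $2/\sqrt\kappa\le\alpha\le\sqrt{2/\Delta}\le1$.
If $M=\sum_\sigma\sigma\Pi_\sigma$ is the spectral decomposition and $F$ is a matrix-valued function, then $F(M)=\sum_\sigma\Pi_\sigma\otimes F(\sigma)$.

For an integer $r\ge0$, let $T$ be the Chebyshev polynomial of degree $r+1$ for the interval $[1,\kappa]$:
\begin{equation}
T(s)=\cosh\big((r+1)\xi\big),\qquad s=1-(\kappa-1)\sinh^2(\xi/2),\qquad g(s):=|\re\xi| .
\label{eq:cheb}
\end{equation}
Then $|T|\le1$ on $[1,\kappa]$, $|T(s)|\ge\sinh((r+1)g(s))$ on $\mathbb C$, and $T(0)=\cosh((r+1)\alpha)$.
Let $s_0,\dots,s_r\in(1,\kappa)$ be the zeros of $T$, and $\ell_0,\dots,\ell_r$ their Lagrange polynomials.
We use two classical facts \cite{walsh}.
\emph{Bernstein's inequality} states that a polynomial $f$ of degree at most $r$ satisfies $|f(s)|\le e^{rg(s)}\max_{[1,\kappa]}|f|$ on $\mathbb C$.
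\emph{Hermite's formula} states that if $F$ is holomorphic on and inside a contour surrounding $[1,\kappa]$, then for $\sigma\in[1,\kappa]$,
\begin{equation}
F(\sigma)-\sum_j\ell_j(\sigma)F(s_j)=\frac1{2\pi\iu}\oint\frac{T(\sigma)}{T(s)}\,\frac{F(s)-F(\sigma)}{s-\sigma}\,ds .
\label{eq:hermite}
\end{equation}
Subtracting $F(\sigma)$ in the integrand is allowed because constants are interpolated exactly.

A square-summable sequence $v$ has norm $\|v\|$ and is identified with $v(\zeta)=\sum_{t\ge0}v_t\zeta^t$.
Multiplication by a rational matrix $G$ without poles in the closed unit disc has norm $\|G\|_\infty=\max_{|\zeta|\le1}\|G(\zeta)\|$.
For $|w|<1$, let $D_wG(\zeta)=(G(\zeta)-G(w))/(\zeta-w)$, and let $d\omega_w=(1-|w|^2)|e^{\iu\theta}-w|^{-2}\,d\theta/2\pi$ be the Poisson measure.
For a vector $f$ of such rational functions, $f(w)=\int f\,d\omega_w$.
Cauchy--Schwarz and this mean value property give
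\begin{equation}
|v(w)|\le\frac{\|v\|}{\sqrt{1-|w|^2}},\qquad
(1-|w|^2)\,\|D_wf\|^2=\int|f-f(w)|^2\,d\omega_w\le\|f\|_\infty^2 .
\label{eq:hardy}
\end{equation}

%=================================
\section{Problem Setup}
\label{sec:setup}

We first describe the network problem of \cite{source} and define the communication radius.
We then recall $Q$-learning for one agent.

\subsection{Distributed LQR Problem}

Agent $i$ obeys $x^{(i)}_{t+1}=Ax^{(i)}_t+Bu^{(i)}_t$, with $x_t^{(i)}\in\mathbb R^n$ and $u_t^{(i)}\in\mathbb R^m$.
The stacked state $\bx_t$ and input $\bu_t$ incur the cost
\[
\bJ=\sum_{t\ge0}\bx_t^\top(M\otimes Q)\bx_t+\bu_t^\top(I\otimes R)\bu_t ,
\]
whose minimum over all input sequences is $\bJ_\star(\bx_0)$.
A \emph{model} is any $(A,B,Q,R)$ with $Q\succeq0$, $R\succ0$, $(A,B)$ stabilizable and $(A,Q^{1/2})$ observable.
Finite cost then forces the states and inputs to be square-summable.

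A controller has \emph{radius} $r$ if, at each step, every agent computes its input and its stored variables from the current states and stored variables of the agents within $r$ hops.
Stored variables start at zero, and the rules may be nonlinear and time-varying.
A \emph{static gain} is a controller $\bu_t=\bK\bx_t$.
It is \emph{symmetric} if it is invariant under the automorphisms of $\mathcal G$, as happens when anonymous agents all follow one deterministic design rule.
A controller is \emph{$\eps$-optimal} if
\[
\bJ\le(1+\eps)\,\bJ_\star(\bx_0)\qquad\text{for every }\bx_0 .
\]
An $\eps$-optimal static gain is stabilizing, and it achieves the same factor for the average cost under white noise with any spatial covariance.

Let $\rsym(n,\Delta,\eps)$ be the least $r$ such that every model with at most $n$ states, on every graph with degrees at most $\Delta$, admits an $\eps$-optimal symmetric static gain of radius $r$.
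Define $\rstat$ in the same way for all static gains, and $\rmem$ for all controllers.
Thus $\rmem\le\rstat\le\rsym$.

Diagonalizing $M$ splits the problem into \emph{modes}.
The mode with eigenvalue $s$ is a single agent with cost
\[
J_s(x,u)=\sum_{t\ge0}s\,x_t^*Qx_t+u_t^*Ru_t .
\]
For $s>0$, let $P_s\succ0$ be its stabilizing Riccati solution, $S_s=R+B^\top P_sB$, and $K(s)=-S_s^{-1}B^\top P_sA$.
The centralized optimal gain is $K(M)$, whereas the limit in \cite{source} is $I\otimes K(1)$.

A \emph{trajectory} is a square-summable, possibly complex, solution $(x,u)$ of the dynamics.
Completing the square gives
\begin{equation}
J_s(x,u)=x_0^*P_sx_0+\|v\|^2,\qquad v=S_s^{1/2}\big(u-K(s)x\big).
\label{eq:square}
\end{equation}
The coordinates $(x_0,v)$ range freely over all initial states and square-summable sequences.
In the inner product defined by the cost, an optimal trajectory is therefore orthogonal to every trajectory that starts at zero.
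Consequently, the excess cost of a trajectory equals the cost of its difference from the optimal one.
The same holds for the network.

\subsection{Centralized $Q$-Learning}

Suppose one agent records finitely many transitions, and put $z_t=[x_t;u_t]$.
The record is \emph{persistently exciting} (PE) if the matrices $z_tz_t^\top$ span the symmetric matrices.
We use the off-policy form \cite{lopez} of Bradtke's iteration.
Given a stabilizing gain $K$ and a weight $s>0$, it solves for the symmetric matrix $H$ in
\begin{equation}
z_t^\top Hz_t-[x_{t+1};Kx_{t+1}]^\top H\,[x_{t+1};Kx_{t+1}]=s\,x_t^\top Qx_t+u_t^\top Ru_t ,
\label{eq:bellman}
\end{equation}
and sets $K_{\rm new}=-H_{22}^{-1}H_{21}$.
Under PE, \eqref{eq:bellman} is equivalent to $H-\Psi^\top H\Psi=\operatorname{diag}(sQ,R)$, where $\Psi=[I;K][A\ B]$ has the same nonzero eigenvalues as $A+BK$.
Its unique solution is thus the $Q$-function of $K$, and the update is exact policy iteration.
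By Hewer's theorem \cite{hewer}, all iterates are stabilizing and they converge to $K(s)$.
One record serves for every $s$.

%=================================
\section{Distributed $Q$-learning}
\label{sec:DQL}

\subsection{Distributed $Q$-function}

The optimal $Q$-function of the network is a sum of single-agent $Q$-functions, one for each mode, with minimizers $K(s)$.
We will replace $K(s)$ by its interpolant
\[
\hat K(s)=\sum_{j=0}^r\ell_j(s)K(s_j).
\]
The gain $\hat K(M)=\sum_j\ell_j(M)\otimes K(s_j)$ is symmetric and has radius $r$.
To keep the model out of the error bounds, we measure an $m\times n$ matrix $F$ in the norm
\[
\|F\|_\sigma=\sup\frac{\|S_\sigma^{1/2}Fx\|}{J_\sigma(x,u)^{1/2}},\qquad\sigma>0,
\]
where the supremum is over nonzero trajectories.
The following identity is used for both the upper and the lower bound.

\begin{lemma}
\label{lem:probe}
Let $A_0$ be stable, $G(\zeta)=\zeta C(I-\zeta A_0)^{-1}B_0$, and $W(\zeta)=I-\zeta F(I-\zeta A_0)^{-1}B_0$.
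Then $A_0+B_0F$ is stable if and only if the return difference $W$ is invertible on the closed unit disc.
In that case the closed loop $x_{t+1}=A_0x_t+B_0v_t$, $v_t=Fx_t$, satisfies
\begin{equation}
Wv=F(I-\zeta A_0)^{-1}x_0 .
\label{eq:loop}
\end{equation}
If moreover $x_0=(I-wA_0)^{-1}B_0e$ for a vector $e$ and some $|w|<1$, then
\begin{equation}
C(I-\zeta A_0)^{-1}x_0=D_wG\,e,\qquad v(w)=-W(w)^{-1}W'(w)\,e .
\label{eq:probe}
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from $\det W=\det(I-\zeta(A_0+B_0F))/\det(I-\zeta A_0)$.
Multiplying $x=(I-\zeta A_0)^{-1}(x_0+\zeta B_0v)$ by $F$ gives \eqref{eq:loop}.
The identity
\[
\zeta(I-\zeta A_0)^{-1}-w(I-wA_0)^{-1}=(\zeta-w)(I-\zeta A_0)^{-1}(I-wA_0)^{-1}
\]
gives the first part of \eqref{eq:probe}.
It also turns \eqref{eq:loop} into $Wv=-D_wW\,e$, which we evaluate at $\zeta=w$.
\end{proof}

\begin{lemma}
\label{lem:norm}
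Let $\sigma,\rho>0$ and $\mu=\max\{\sigma/\rho,\rho/\sigma\}^{1/2}$.
\begin{itemize}
\item[(a)] If $\|F\|_\sigma\le\eta<1$, then $K(\sigma)+F$ is stabilizing and its cost $J_\sigma$ is at most $x_0^*P_\sigma x_0/(1-\eta^2)$.
\item[(b)] $\|F\|_\sigma\le\mu\|F\|_\rho$ for all $F$, and $\|K(\rho)-K(\sigma)\|_\sigma\le1+\mu$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Trajectories with $x_0=0$ show that $\|\zeta S_\sigma^{1/2}F(I-\zeta(A+BK(\sigma)))^{-1}BS_\sigma^{-1/2}\|_\infty\le\eta$.
Lemma~\ref{lem:probe} then gives stability.
Along the closed loop, \eqref{eq:square} gives $J_\sigma\le x_0^*P_\sigma x_0+\eta^2J_\sigma$.

(b) If $\rho\le\sigma$, then $J_\rho\le J_\sigma\le\mu^2J_\rho$, and hence $S_\rho\preceq S_\sigma\preceq\mu^2S_\rho$.
If $\rho>\sigma$ the roles are exchanged.
In either case, for every sequence $y$ and every nonzero trajectory,
\[
\|S_\sigma^{1/2}y\|/J_\sigma^{1/2}\le\mu\,\|S_\rho^{1/2}y\|/J_\rho^{1/2}.
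\]
Take $y=Fx$ for the first claim.
For the second, write $(K(\rho)-K(\sigma))x=(u-K(\sigma)x)-y$ with $y=u-K(\rho)x$, and apply \eqref{eq:square} at $\sigma$ and at $\rho$.
\end{proof}

The next lemma is the main estimate.
The degree $n$ enters it much as it enters the bound of an $H_\infty$ norm by Hankel singular values \cite{glover}.

\begin{lemma}
\label{lem:key}
The function $K$ extends holomorphically to $\re s>0$.
If $\rho>0$ and $s=\rho(1+\tau)$ with $\tau\in\mathbb C$, $|\tau|<1$, then
\[
\|K(s)-K(\rho)\|_\rho\le e^{(\pi n+1)\beta}-1,\qquad\beta=\frac{|\tau|}{1-|\tau|}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the extension.}
Call a trajectory $(x,u)$ \emph{$s$-stationary} if $\sum_t(s\,\tilde x_t^*Qx_t+\tilde u_t^*Ru_t)=0$ for every trajectory $(\tilde x,\tilde u)$ with $\tilde x_0=0$.
Use the coordinates \eqref{eq:square} at $\rho$, and set
\[
A_0=A+BK(\rho),\qquad B_0=BS_\rho^{-1/2},\qquad C=(\rho Q)^{1/2}.
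\]
Then $Cx=Ox_0+Gv$, where $Ox_0=C(I-\zeta A_0)^{-1}x_0$ and $G$ is as in Lemma~\ref{lem:probe}.
Since $\|Cx\|^2\le J_\rho$,
\begin{equation}
\|G\|_\infty\le1,\qquad\|Ox_0\|^2\le x_0^*P_\rho x_0 .
\label{eq:contract}
\end{equation}
Let $G^\dagger$ be the adjoint of multiplication by $G$ on square-summable sequences.
By polarizing \eqref{eq:square}, stationarity reads $v+\tau G^\dagger(Ox_0+Gv)=0$.
For each $x_0$ this has the unique solution
\begin{equation}
v^s=-\tau(I+\tau G^\dagger G)^{-1}G^\dagger Ox_0 ,
\label{eq:vs}
\end{equation}
which is holomorphic in $s$ and satisfies $\|v^s\|\le\beta\|Ox_0\|$.

Define $K(s)x_0$ to be the first input of the $s$-stationary trajectory from $x_0$.
This definition does not involve $\rho$, and it gives the LQR gain when $s$ is real.
The discs $|s-\rho|<\rho$ cover the right half-plane, so $K$ is holomorphic there.
Delaying the test trajectories by one step shows that the tail of a stationary trajectory is stationary.
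Hence $u_t=K(s)x_t$ for all $t$, and $A+BK(s)$ is stable.
Lemma~\ref{lem:probe} therefore applies with $F=S_\rho^{1/2}(K(s)-K(\rho))$, and its closed-loop input is $v^s$.

\emph{Step 2: using the degree.}
Let $a_1,\dots,a_n$ be the eigenvalues of $A_0$, and let $b(\zeta)=\prod_j(\zeta-\bar a_j)/(1-a_j\zeta)$, which has modulus one on the unit circle.
Fix a unit vector $e$, and put $f=Ge$ and $h=f/b$.
Then $|h|\le1$ on the circle, and $h$ is a polynomial of degree at most $n$ divided by $\prod_j(\zeta-\bar a_j)$.
So $h$ is holomorphic in $|\zeta|\ge1$, including infinity, and on the circle $h^*$ agrees with a function holomorphic in the disc.
It follows that $f-f(w)$ is orthogonal in $L^2(\omega_w)$ both to $h$ and to the constants. Thus
\[
\int|f-f(w)|^2d\omega_w=\int\big((b-b(w))h\big)^*(f-f(w))\,d\omega_w .
\]
By Cauchy--Schwarz, and then $1-\prod y_j\le\sum(1-y_j)$ for $y_j\in[0,1]$, the left side is at most
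\[
\int|b-b(w)|^2d\omega_w=1-|b(w)|^2\le\sum_{j=1}^n\frac{(1-|a_j|^2)(1-|w|^2)}{|1-a_jw|^2}.
\]
With \eqref{eq:hardy}, this gives $\|D_wG\,e\|\le\sum_j\sqrt{1-|a_j|^2}/(1-|a_j||w|)$.

\emph{Step 3: integrating along a radius.}
Take the initial state of \eqref{eq:probe}, for which $Ox_0=D_wG\,e$.
Then \eqref{eq:probe}, \eqref{eq:hardy} and $\|v^s\|\le\beta\|Ox_0\|$ give
\[
\|W(w)^{-1}W'(w)\|\le\beta\sum_{j=1}^n\frac{\sqrt{1-|a_j|^2}}{(1-|a_j||w|)\sqrt{1-|w|^2}} .
\]
Substituting $|w|=\cos\theta$, the integral of each summand over $0\le|w|<1$ is at most
\[
\int_0^\pi\frac{\sqrt{1-|a_j|^2}}{1-|a_j|\cos\theta}\,d\theta=\pi .
\]
Since $W(0)=I$, Gr\"onwall's inequality yields $\|W-I\|_\infty\le e^{\pi n\beta}-1$.

Finally, take any trajectory, with coordinates $(x_0,v)$.
By \eqref{eq:loop}, $Fx=Wv^s+(I-W)v$.
Using \eqref{eq:contract} and \eqref{eq:square},
\[
\|Fx\|\le\big(\beta e^{\pi n\beta}+e^{\pi n\beta}-1\big)J_\rho^{1/2}\le\big(e^{(\pi n+1)\beta}-1\big)J_\rho^{1/2}.\qedhere
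\]
\end{proof}

%=================================
\subsection{Main Results}

\begin{algorithm}[H]
\caption{Interpolated distributed $Q$-learning, at agent $i$}
\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Given:} $\Delta$, a radius $r$, and a stabilizing gain $K^{(i)}_{\rm init}$
\State Record PE transitions under $u_t^{(i)}=K^{(i)}_{\rm init}x_t^{(i)}+e_t^{(i)}$
\State Set $K_j^{(i)}=K^{(i)}_{\rm init}$ for $j=0,\dots,r$
\Repeat
\For{$j=0,\dots,r$}
\State Solve \eqref{eq:bellman} for $H$, with $s=s_j$ and $K=K_j^{(i)}$
\State Update $K_j^{(i)}=-H_{22}^{-1}H_{21}$
\EndFor
\Until{the gains have converged}
\State \textbf{Control law:} $u_t^{(i)}=\sum_{j}K_j^{(i)}\big[(\ell_j(M)\otimes I)\bx_t\big]_i$
\end{algorithmic}
\end{algorithm}

Each agent learns from its own record, so learning needs no communication, and the excitations $e_t^{(i)}$ may be equal or different across agents.
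The control law takes $r$ exchanges between neighbors per step.
These give agent $i$ its block of $(M^k\otimes I)\bx_t$ for every $k\le r$.

\begin{theorem}
\label{thm:upper}
Let $0<\eps\le1$ and suppose that
\begin{equation}
r+1\ge\frac1{2\alpha}\Big(\sqrt{40n}+\sqrt{\log(1/\eps)}\Big)^2 ,
\label{eq:radius}
\end{equation}
which holds if $r+1\ge\sqrt{1+2\Delta}\,\big(20n+\tfrac12\log(1/\eps)\big)$.
Then, for every model and every graph with degrees at most $\Delta$, the symmetric gain $\hat K(M)$ is stabilizing and $\eps$-optimal.
The network gain of Algorithm~\ref{alg:main} converges to $\hat K(M)$, and it is $\eps$-optimal after finitely many iterations.
\end{theorem}

\begin{proof}
Put $X=(r+1)\alpha$.
Condition \eqref{eq:radius} says that $\sqrt X\ge2\sqrt{5n}+\sqrt{\frac12\log(1/\eps)}$. Define
\[
a=1-\sqrt{5n/X}\in[\tfrac12,1),\qquad\varphi=\arcsin a,\qquad\beta=a/(1-a).
\]
Fix $\sigma\in[1,\kappa]$.
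We apply \eqref{eq:hermite} on the boundary of the sector $|\arg s|\le\varphi$.

\emph{Growth of $K$.}
Let $s=te^{\iu\theta}$ with $|\theta|\le\varphi$, and take $\rho=t/\cos\theta$.
Then $|s/\rho-1|=|\sin\theta|\le a$.
Lemmas~\ref{lem:norm}(b) and~\ref{lem:key} give $\|K(s)-K(\sigma)\|_\sigma\le1+\mu e^{(\pi n+1)\beta}$.
Here $1\le\mu\le(\cos\varphi)^{-1/2}\max\{t/\sigma,\sigma/t\}^{1/2}$, and $(\cos\varphi)^{-1/2}\le(1+\beta)^{1/4}\le e^{\beta/4}$.
Since $\pi n+\frac54\le5n$,
\begin{equation}
\|K(s)-K(\sigma)\|_\sigma\le2e^{5n\beta}\max\{t/\sigma,\sigma/t\}^{1/2}.
\label{eq:growth}
\end{equation}
If we close the sector by a small and a large circular arc, \eqref{eq:growth} shows that their contributions to \eqref{eq:hermite} tend to zero.
Only the rays $s=te^{\pm\iu\varphi}$ remain.
On them $|s-\sigma|\ge a\max\{t,\sigma\}$, and $\sigma\ge1$, so
\begin{equation}
\frac{\|K(s)-K(\sigma)\|_\sigma}{|s-\sigma|}\le\frac{2e^{5n\beta}}{a\sqrt t}.
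\label{eq:quot}
\end{equation}

\emph{Growth of $T$.}
By conjugation it suffices to treat $s=te^{\iu\varphi}$.
Let $y=|\re\sqrt{1-s}|$, so that $2y^2=|s-1|+1-t\cos\varphi$.
We have $|s-1|\ge\re\big((s-1)e^{-\iu k\varphi}\big)$ for any $k$.
Taking $k=2$ gives $y\ge a$.
Taking $k=1$ gives $2y^2\ge(1+t)(1-\cos\varphi)$, and hence $2y\ge a\sqrt{1+t}$.

By \eqref{eq:cheb}, $g=g(s)$ satisfies $\sinh(g/2)\ge y\sinh(\alpha/2)$.
Convexity of $\sinh$ then gives both $g\ge a\alpha$ and
\[
e^{g/\alpha}\ge2\sinh(g/\alpha)\ge(4/\alpha)\sinh(g/2)\ge2y .
\]
Write $(r+1)g=(X-2)g/\alpha+2g/\alpha$, and note that $(r+1)g\ge aX\ge10$. We obtain
\begin{equation}
|T(s)|\ge0.49\,e^{(r+1)g}\ge0.49\,a^2e^{a(X-2)}(1+t).
\label{eq:Tbig}
\end{equation}

\emph{The error.}
Insert \eqref{eq:quot} and \eqref{eq:Tbig} into \eqref{eq:hermite}.
Using $\int_0^\infty t^{-1/2}(1+t)^{-1}dt=\pi$ and $e^{2a}a^{-3}\le8e$,
\[
\|\hat K(\sigma)-K(\sigma)\|_\sigma\le90\,e^{5n\beta-aX}=90\,e^{-(\sqrt X-\sqrt{5n})^2}\le90\,e^{-5}\sqrt\eps<\sqrt{0.4\,\eps}.
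\]
By Lemma~\ref{lem:norm}(a), every mode is stable and has cost ratio at most $(1-0.4\eps)^{-1}<1+\eps$.
Summing over the modes proves the claim for $\hat K(M)$.

In Algorithm~\ref{alg:main}, Hewer's theorem gives $K_j^{(i)}\to K(s_j)$ for all $i$ and $j$, so the network gain tends to $\hat K(M)$.
The cost matrix is continuous on the open set of stabilizing gains, the optimal cost matrix is positive definite, and the bound above is strict.
All sufficiently late iterates are therefore $\eps$-optimal.
\end{proof}

\begin{remark}
The proof uses only that $M$ is symmetric with spectrum in $[1,\kappa]$.
It thus covers weighted graphs, with $\Delta$ a bound on the weighted degrees.
A discount factor $\gamma$, as in \cite{source}, amounts to applying the theorem to $(\sqrt\gamma A,\sqrt\gamma B)$.
\end{remark}

We now show that every term of this radius is needed.
Together with Theorem~\ref{thm:upper}, the next result proves \eqref{eq:law}.

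\begin{theorem}
\label{thm:lower}
There are absolute constants $c,\eps_0>0$ such that, for all $n\ge1$, $\Delta\ge2$ and $0<\eps\le\eps_0$,
\begin{align}
\rmem&\ge c\sqrt\Delta\,\log(1/\eps),\label{eq:lb1}\\
\rstat&\ge c\sqrt\Delta\,\big(\min\{n,\eps^{-1/2}\}+\log(1/\eps)\big),\label{eq:lb2}\\
\rsym&\ge c\sqrt\Delta\,\big(n+\log(1/\eps)\big).\label{eq:lb3}
\end{align}
These bounds already hold for controllable single-input models and, when $\Delta=2$, for rings.
For even $\Delta$, also $2\alpha\,\rmem\ge\log(1/\eps)-3\log\log(1/\eps)-O(1)$.
\end{theorem}

\begin{proof}
The radii are nondecreasing in $\Delta$, so we may assume $\Delta=2d$.
Let $\mathcal G_\Lambda$ consist of $\Lambda$ layers of $d$ nodes, arranged in a cycle, with all edges present between consecutive layers.
We take $\Lambda$ large.
On vectors that are constant on layers, $M$ acts as $I+d\mathcal L_{\rm cycle}$.
Its Fourier modes have eigenvalues $1+2d(1-\cos(2\pi j/\Lambda))$, which become dense in $[1,\kappa]$ as $\Lambda\to\infty$.

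\emph{Step 1: the logarithmic term.}
Take $A=B=Q=R=1$.
Then $P_s^2=s(1+P_s)$, and the Stieltjes transform of the semicircle law gives
\[
K(s)+1=\frac{s+2-\sqrt{s^2+4s}}2=\int_0^4\frac{d\nu(\lambda)}{s+\lambda},\qquad d\nu=\frac{\sqrt{\lambda(4-\lambda)}}{2\pi}\,d\lambda .
\]
Define $\alpha_\lambda$ by $\sinh(\alpha_\lambda/2)=\sqrt{1+\lambda}\,\sinh(\alpha/2)$, so that $\alpha_\lambda\le\alpha(1+\lambda/2)$.
Let $q=\lceil\sqrt d\,\rceil$, so that $\alpha q\le2$.
For $0\le\lambda\le4$, the entry of $((1+\lambda)I+d\mathcal L_{\rm cycle})^{-1}$ at offset $j$ is
\[
\sum_{k\in\mathbb Z}\frac{e^{-\alpha_\lambda|j+k\Lambda|}}{\sqrt{(1+\lambda)(1+\lambda+4d)}}\ \ge\ \frac{e^{-\alpha_\lambda|j|}}{7q}.
\]
Let $\bx_0$ equal $\max\{0,1-|j+q|/q\}$ on layer $j$.
These values sum to $q$ over the layers, and the input $\bu_0=-\bx_0$ shows that $\bJ_\star(\bx_0)\le4dq$.

An $\eps$-optimal controller applies zero input from the zero state.
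If it has radius $r$, the $dq$ agents in layers $r,\dots,r+q-1$ see only zeros at time $0$, so they apply zero.
They lie within $r+3q$ layers of the whole support of $\bx_0$.
With $Y=\alpha r+6$, the optimal input of each is therefore at least
\[
\frac17\int_0^4e^{-Y(1+\lambda/2)}\,d\nu(\lambda)\ge c'\,Y^{-3/2}e^{-Y},
\]
where we kept only $\lambda\le1/Y$.
By \eqref{eq:square}, $\bJ-\bJ_\star\ge|\bu_0-K(M)\bx_0|^2$.
Hence $4\eps\ge c'^2\,Y^{-3}e^{-2Y}$, which proves \eqref{eq:lb1} and the last assertion of the theorem.

\emph{Step 2: a model whose return difference winds.}
We place poles at geometrically spaced scales, an idea due to Newman \cite{newman}.
For an integer $k\ge1$, let
\[
\psi(y)=\sum_{j=0}^k\frac{2^jy}{1+4^jy^2},\qquad\chi(\theta)=1+\tfrac18\psi(\cos\theta).
\]
The function $\psi$ is odd.
For $y>0$ its $j$th term lies between $0$ and $\min\{2^jy,(2^jy)^{-1}\}$.
So $|\psi|\le4$ and $\frac12\le\chi\le\frac32$.
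If $2^{-k}\le y\le1$, then some $2^jy$ lies in $[1,2]$, so $\psi(y)\ge\frac25$.

Now $\chi$ is a ratio of positive cosine polynomials of degree $2k+2$.
By the Fej\'er--Riesz theorem, $\chi(\theta)=|G(e^{\iu\theta})|^2$ for $G=\zeta p_1/p_2$, where $p_1,p_2$ are real polynomials of degree at most $2k+2$ with no zeros in the closed disc.
Take a minimal realization $G=\zeta C(I-\zeta A)^{-1}B$, and set $Q=C^\top C$ and $R=1$.
This model is stable and has at most $2k+3$ states.

Let $W_s=1-\zeta K(s)(I-\zeta A)^{-1}B$.
It has no zeros in the closed disc, and $W_s(0)=1$.
Identity \eqref{eq:square} with $x_0=0$ gives $S_s|W_s|^2=1+s\chi$ on the circle.
By the maximum principle for $W_s$ and $1/W_s$, we have $1+s/2\le S_s|W_s|^2\le1+3s/2$ throughout the disc, and in particular at $0$. Therefore
\begin{equation}
\tfrac13\le|W_s(\zeta)|^2\le3\qquad(|\zeta|\le1).
\label{eq:modulus}
\end{equation}
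Put $\rho=1-2^{-k}$.
The conjugate Poisson formula for $\log W_s$, with $\theta=\pi/2-t$ and with $t$ paired with $-t$, gives
\[
\arg W_s(\iu\rho)=\frac1\pi\int_0^\pi\frac{\rho\sin t}{1+\rho^2-2\rho\cos t}\,
\operatorname{artanh}\Big(\frac{s}{1+s}\cdot\frac{\psi(\sin t)}8\Big)\,dt .
\]
This branch of the argument is continuous in $s$.
As $s$ goes from $1$ to $5$, the second factor increases by at least $\psi(\sin t)/24\ge0$.
The increase is at least $1/60$ on $[t_0,\pi/2]$, where $\sin t_0=2^{-k}$.
On that interval the first factor has integral
\[
\tfrac12\log\frac{1+\rho^2}{(1-\rho)^2+2\rho(1-\cos t_0)}\ge\tfrac12\log\frac{4^k}3\ge(k-1)\log2 .
\]
We conclude that
\begin{equation}
\arg W_5(\iu\rho)-\arg W_1(\iu\rho)\ge(k-1)/300 .
\label{eq:wind}
\end{equation}

\emph{Step 3: near-optimal gains follow the return difference.}
Suppose that, for this model, every $\mathcal G_\Lambda$ admits an $\eps$-optimal static gain $\bK$ of radius $r$.
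Let $\bW=I-\zeta\bK\big(I\otimes(I-\zeta A)^{-1}B\big)$, and let $\bW_\star$ be the same matrix for $K(M)$.
The matrix $\bW_\star$ acts as $W_s$ on the mode with eigenvalue $s$.
Write $|e|_M=|M^{1/2}e|$ for $e\in\mathbb C^N$, and $\|\cdot\|_M$ for the induced matrix norm.

Start both closed loops from $\bx_0=e\otimes(I-wA)^{-1}B$, and call their inputs $\bu$ and $\bu_\star$.
The $\eps$-optimality bound extends to complex initial states by adding the costs of the real and imaginary parts.
Comparing the optimum with zero input, and using \eqref{eq:probe} and \eqref{eq:hardy},
\[
\tfrac12\|M^{1/2}(\bu-\bu_\star)\|^2\le\bJ-\bJ_\star\le\eps\,|e|_M^2\,\|D_wG\|^2\le\frac{3\eps\,|e|_M^2}{2(1-|w|^2)} .
\]
The first inequality holds because $\bJ-\bJ_\star$ is the cost of the difference of the two trajectories, and $\chi\ge\frac12$.
Evaluating $\bu-\bu_\star$ at $w$, again by \eqref{eq:probe} and \eqref{eq:hardy}, gives
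\[
\|\bW^{-1}\bW'(w)-\bW_\star^{-1}\bW_\star'(w)\|_M\le\sqrt{3\eps}/(1-|w|^2).
\]
Let $E=\bW\bW_\star^{-1}$.
Then $E(0)=I$ and $E^{-1}E'=\bW_\star(\bW^{-1}\bW'-\bW_\star^{-1}\bW_\star')\bW_\star^{-1}$.
By \eqref{eq:modulus} and $\operatorname{artanh}\rho\le k\log2$,
\begin{equation}
\int_0^\rho\|E^{-1}E'(\iu t)\|_M\,dt\le3\sqrt{3\eps}\,k\log2\le4k\sqrt\eps .
\label{eq:track}
\end{equation}

\emph{Step 4: reduction to a polynomial.}
Assume that either (i) the gains are symmetric, or (ii) $4k\sqrt\eps\le\frac13$.
Average $\bW$ over the automorphisms of $\mathcal G_\Lambda$.
The average preserves vectors that are constant on layers, and it acts on them as a symmetric circulant matrix of bandwidth $r$.
It therefore multiplies the Fourier mode with eigenvalue $s$ by a scalar $p_\Lambda(s,\zeta)$, which is a polynomial of degree at most $r$ in $s$.
We claim that, at these eigenvalues and for $\zeta\in[0,\iu\rho]$,
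\begin{equation}
\big|\log\big(p_\Lambda(s,\zeta)/W_s(\zeta)\big)\big|\le\delta:=1+4k\sqrt\eps ,
\label{eq:logclose}
\end{equation}
where the logarithm is continuous in $\zeta$ and vanishes at $\zeta=0$.

In case (i), $E$ acts on the mode as the scalar $p_\Lambda/W_s$, so the claim follows from \eqref{eq:track}.
In case (ii), Gr\"onwall's inequality gives $\|E-I\|_M\le e^{1/3}-1<\frac12$.
Automorphisms preserve $|\cdot|_M$ and commute with $\bW_\star$, so the bound survives averaging.
Thus $|p_\Lambda/W_s-1|<\frac12$, and the claim follows again.

The functions $p_\Lambda$ lie in one finite-dimensional space of continuous functions on $[1,\kappa]\times[0,\iu\rho]$.
They are uniformly bounded, by \eqref{eq:modulus}, \eqref{eq:logclose} and interpolation at $r+1$ well-separated eigenvalues.
A subsequence thus converges uniformly to some $p$, of degree at most $r$ in $s$.
Since the eigenvalues become dense, $|p/W_s|\ge e^{-\delta}$ on the whole rectangle.
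The logarithms then also converge uniformly.
Hence $p$ satisfies \eqref{eq:logclose} for all $s\in[1,\kappa]$, with a logarithm that is jointly continuous in $(s,\zeta)$.

\emph{Step 5: counting zeros.}
Let $f(s)=p(s,\iu\rho)/p(1,\iu\rho)$.
Then $f(1)=1$ and $|f|\le3e^{2\delta}$ on $[1,\kappa]$.
By \eqref{eq:wind}, the argument of $f$ increases by at least $\Phi=(k-1)/300-2\delta$ over $[1,5]\subseteq[1,\kappa]$.
Let $f_0$ be the real polynomial that equals $\re f$ on the real line.
It satisfies $f_0(1)=1$ and has at least $\Phi/\pi-1$ zeros in $[1,5]$.

On the circle $|s-1|=8$, \eqref{eq:cheb} gives $\sinh(g/2)\le\sqrt{8/(\kappa-1)}$, so $g\le4/\sqrt\Delta$.
Bernstein's inequality and Jensen's formula now yield
\[
(\Phi/\pi-1)\log2\le\log3+2\delta+4r/\sqrt\Delta .
\]
For small $\eps_0$, the terms in $k\sqrt\eps$ are absorbed by $k/300$.
This leaves $k\le c''(1+r/\sqrt\Delta)$.

For symmetric gains take $k=\lfloor(n-3)/2\rfloor$.
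For general static gains take the smaller of this number and $\lfloor1/(12\sqrt\eps)\rfloor$.
The additive constant and the cases $n<5$ are absorbed by \eqref{eq:lb1}, which also supplies the logarithmic term.
This proves \eqref{eq:lb2} and \eqref{eq:lb3}.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} show that \eqref{eq:law} also holds for arbitrary static gains when $\eps\le\min\{\eps_0,n^{-2}\}$.
We next give two ways to avoid the term $n$.

The first interpolates the closed-loop responses, and realizes them by reconstructing disturbances as in \cite{sls}.
Put $A_j=A+BK(s_j)$; these matrices are determined by a PE record.
Starting from $\mathbf y_{j,-1}=0$, let
\begin{equation}
\mathbf d_t=\bx_t-\sum_j(I\otimes A_j)\mathbf y_{j,t-1},\quad
\mathbf y_{j,t}=(I\otimes A_j)\mathbf y_{j,t-1}+(\ell_j(M)\otimes I)\mathbf d_t,\quad
\bu_t=\sum_j\big(I\otimes K(s_j)\big)\mathbf y_{j,t}.
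\label{eq:mem}
\end{equation}
This controller has radius $r$, and each agent stores $r+1$ vectors of length $n$.

\begin{theorem}
\label{thm:memory}
If $r+1\ge\sqrt\kappa$, then \eqref{eq:mem} is $\eps$-optimal with $\eps=1/\cosh^{2}((r+1)\alpha)$, for every model.
Consequently $\rmem=\Theta(\sqrt\Delta\,\log(1/\eps))$ for $\eps\le\eps_0$, uniformly in $n$.
\end{theorem}

\begin{proof}
Since $\sum_j\ell_j=1$, we have $\sum_j\mathbf y_{j,t}=\bx_t$.
Hence $\mathbf d_0=\bx_0$ and $\mathbf d_t=0$ for $t\ge1$.
In the mode $\sigma$, the closed loop is therefore the combination, with weights $\ell_j(\sigma)$, of the $J_{s_j}$-optimal trajectories from $x_0$.

Use \eqref{eq:vs} with $\rho=\sigma$.
It holds for every real $s>0$, because $I+\tau G^\dagger G$ is invertible for $\tau>-1$.
The excess cost is then $\|f(G^\dagger G)G^\dagger Ox_0\|^2$, where
\[
f(\lambda)=\sum_j\ell_j(\sigma)\frac{\tau_j}{1+\tau_j\lambda},\qquad\tau_j=s_j/\sigma-1 .
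\]
By \eqref{eq:contract} and the spectral theorem, it suffices to prove $\sqrt\lambda\,|f(\lambda)|\le1/T(0)$ for $0<\lambda\le1$.

Let $p=\sigma(1-1/\lambda)\le0$.
With $\tau=s/\sigma-1$ we have $\tau/(1+\tau\lambda)=\lambda^{-1}\big(1-(\sigma-p)/(s-p)\big)$.
The interpolant of $1/(s-p)$ is $(1-T(s)/T(p))/(s-p)$.
It follows that $f(\lambda)=T(\sigma)/(\lambda T(p))$. Next,
\[
\sum_j\frac1{s_j}=-\frac{T'(0)}{T(0)}=\frac{r+1}{\sqrt\kappa}\tanh\big((r+1)\alpha\big)\ge\tanh2>\frac12 .
\]
Thus $T(p)/T(0)=\prod_j(1+|p|/s_j)\ge1+|p|/2\ge\sqrt{1+|p|/\sigma}=\lambda^{-1/2}$, as required.
The matching lower bound is \eqref{eq:lb1}.
\end{proof}

\begin{remark}
The first input of \eqref{eq:mem} is $\hat K(M)\bx_0$.
So $\hat K(M)$ approximates the optimal gain at a rate that does not depend on $n$.
The term $n$ arises only when the approximation is applied repeatedly in feedback.
\end{remark}

The second way keeps the gain static but treats the agents differently.
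It uses the gradual rotations of Berg \cite{berg} and of Coifman and Meyer \cite{coifman}.

\begin{theorem}
\label{thm:ring}
On a ring, for every model and $0<\eps\le1$, there is an $\eps$-optimal static gain of radius at most $8q$, where $q=1+\lceil4/\sqrt\eps\,\rceil$.
\end{theorem}

\begin{proof}
If $N<4q$, use the centralized gain.
Otherwise cut the ring into at least two arcs, each with between $2q$ and $4q$ nodes.
For $x\in\mathbb R^N$, at each cut let $X_j\in\mathbb R^2$, $1\le j\le q$, hold the values of $x$ at the $j$th node on either side.
Replace $X_j$ by $Y_j=U_jX_j$, where $U_j$ is the rotation by $(q-j)\eta$ and $\eta=\pi/(4(q-1))$.
Leave all other values unchanged.
This defines an orthogonal map $y=Ux$ of radius less than $2q$.

Since $U_1$ rotates by $\pi/4$, the term of $x^\top\mathcal Lx$ belonging to a cut edge is twice the square of a single entry of $y$.
Define $x^\top\tilde{\mathcal L}x$ as the sum of these terms and of $(y_i-y_{i'})^2$ over all uncut edges $\{i,i'\}$.
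In the variable $y$, this form is block diagonal over the arcs.
Near a cut,
\[
Y_{j+1}-Y_j=U_{j+1}(X_{j+1}-X_j)+(U_{j+1}-U_j)X_j,\qquad\|U_{j+1}-U_j\|\le\eta .
\]
The remaining edge terms are unchanged, because $U_q=I$.
The triangle inequality gives $\big|(x^\top\tilde{\mathcal L}x)^{1/2}-(x^\top\mathcal Lx)^{1/2}\big|\le\eta|x|$.
So $\tilde M=I+\tilde{\mathcal L}$ satisfies $(1-\eta)^2M\preceq\tilde M\preceq(1+\eta)^2M$, and hence $-3\eta M\preceq\tilde M-M\preceq3\eta M$.

Use the gain $K(\tilde M)$.
It is block diagonal in the variable $y$, so its radius is at most $2q+4q+2q$.
Let $z$ be its trajectory, and let $D$ be the difference between $z$ and the optimal trajectory.
Let $\langle\cdot,\cdot\rangle_M$ and $\langle\cdot,\cdot\rangle_{\tilde M}$ be the inner products defined by the two costs.
Since $D$ starts at zero, orthogonality gives $\bJ(D)=\langle D,z\rangle_M$ and $\langle D,z\rangle_{\tilde M}=0$.
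Subtracting, $\bJ(D)\le3\eta\,\bJ(D)^{1/2}\bJ(z)^{1/2}$.
Therefore $\bJ(z)-\bJ_\star=\bJ(D)\le9\eta^2\bJ(z)\le\frac\eps2\bJ(z)$, which implies $\bJ(z)\le(1+\eps)\bJ_\star$.
\end{proof}

\begin{remark}
On a ring, the dynamics, the cost and the optimal gain are all spatially invariant.
Yet for fixed small $\eps$, a symmetric gain needs a radius of order $n$ in the worst case, while an asymmetric gain needs only a bounded radius.
Requiring identical agents to learn the same static rule can thus increase the necessary range by an unbounded factor.
\end{remark}

%=================================
\subsection{Computational Saving}

Each agent solves $r+1$ regressions with $(n+m)(n+m+1)/2$ unknowns.
With recursive least squares, Algorithm~\ref{alg:main} costs $\mathcal O(N(r+1)(n+m)^4)$ operations per sample and iteration, against $\mathcal O(N^4(n+m)^4)$ for $Q$-learning on the stacked system.
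Since $r$ does not depend on $N$, the linear scaling of \cite{source} is kept, and the limit is now near-optimal for the network.
Table~\ref{tab:radii} collects the communication requirements.
For fixed $n$ and even $\Delta$, our bounds also give the exact leading constant: $\rmem$, $\rstat$ and $\rsym$ are all $(1+o(1))\log(1/\eps)/(2\alpha)$ as $\eps\to0$.

\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l||c|}
\hline
Controller & Graphs & Order of the required radius\\
\hline
Static, symmetric & degrees $\le\Delta$ & $\sqrt\Delta\,(n+\log(1/\eps))$\\
Static, when $\eps\le n^{-2}$ & degrees $\le\Delta$ & $\sqrt\Delta\,(n+\log(1/\eps))$\\
Static & rings & $\min\{n,\eps^{-1/2}\}+\log(1/\eps)$\\
With memory & degrees $\le\Delta$ & $\sqrt\Delta\,\log(1/\eps)$\\
\hline
\end{tabular}
\caption{Worst-case radii over all models with at most $n$ states, for $\eps\le\eps_0$. Each entry is tight up to absolute constants.}
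\label{tab:radii}
\end{table}

%=================================
\section{Example}
\label{sec:example}

Consider six vehicles on a path, each a sampled integrator $x_{t+1}=x_t+hu_t$, with $Q=R=1$.
As $h\to0$, the stability margin attainable with bounded gains vanishes, so bounds based on that margin degenerate.
The radius \eqref{eq:radius} does not change.

In this limit $K(s)\to-\sqrt s$, and a gain $-k$ with $k>0$ has cost ratio $(s+k^2)/(2k\sqrt s)$ in the mode $s$.
The isolated-agent gain has $k=1$.
Its ratio is about $1.32$ at the top eigenvalue $s=3+\sqrt3$, and on complete graphs it grows like $\sqrt\Delta/2$.

Now run Algorithm~\ref{alg:main} with $\Delta=2$ and $r=1$.
The nodes are $3\pm\sqrt2$, and the limiting control law is
\[
u^{(i)}=-\frac1{\sqrt{6+2\sqrt7}}\Big((1+\sqrt7)\,x^{(i)}+\sum_{j\sim i}\big(x^{(i)}-x^{(j)}\big)\Big),
\]
where the sum runs over the neighbors of $i$.
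Here $k/\sqrt s\in[0.968,1.085]$ for all $s\in[1,5]$, so the cost ratio is below $1.0034$ on paths and rings of every length.
One hop thus lowers the worst-case loss from $32\%$ to at most $0.34\%$.
Particular models can therefore need far less than \eqref{eq:radius}, whose constants we have not optimized.

%=================================
\section{Conclusion}
\label{sec:conclusion}

We determined how far identical, dynamically decoupled agents must communicate in order to approach the centralized LQR cost.
For symmetric static gains the answer is $\Theta(\sqrt\Delta\,(n+\log(1/\eps)))$ hops, and with memory it is $\Theta(\sqrt\Delta\,\log(1/\eps))$.
Both radii can be fixed before any data are collected, and single-agent $Q$-learning supplies the gains that attain them.

Two questions remain open.
For asymmetric static gains on general graphs with $\eps\gg n^{-2}$, there is a gap between \eqref{eq:radius} and \eqref{eq:lb2}, which we have closed only for rings.
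Also, as in \cite{source}, the records used for learning are noise-free, and the sample complexity with noisy records is not addressed here.

%=================================
\end{document}
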